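# A Note on the Integrality Gap of the Clique LP at a Fixed Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chalermsook and Vaz showed that, on a graph class closed under clique replacement, the integrality gap of the clique LP for Maximum Weight Independent Set equals $\sup \chi_f/\omega$. Their argument matches LP solutions of denominator $q$ with graphs of clique number at most $q$. We determine, up to a constant factor, how the gap can depend on $q$ in hereditary classes of this kind: every non-decreasing function $\rho\ge 1$ occurs. The proof constructs graphs of clique number $k$ and arbitrarily large gap in which every $K_k$-free induced subgraph satisfies $\chi\le 4\omega$, even after clique replacements. It follows that every integer function with $f(1)=1$ and $f(q)\ge 4q$ for $q\ge2$ is the optimal $\chi$-bounding function of a hereditary class. The theorem of Briański, Davies and Walczak required $f(q)\ge\binom{3q+1}{3}$. We also show that, in $\chi$-bounded classes, a gap of at most $1+\epsilon$ does not bound $\chi$ by a polynomial in $\omega$ of any prescribed degree.

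*Keywords:* Fractional coloring, maximum weight independent set, integrality gap, $\chi$-boundedness.

## 1 Introduction

An instance of Maximum Weight Independent Set (MWIS) consists of a graph $G$ and weights $w:V(G)\to\mathbb R_{\ge0}$. It asks for $\alpha(G,w)$, the largest weight of an independent set. The clique relaxation is

$$\text{(LP)}\qquad \max\ w\cdot x\quad\text{s.t.}\quad x\ge 0,\quad \sum_{v\in C}x_v\le 1\ \text{ for every clique } C.$$

Write $\mathsf{gap}(G)$ for the supremum of $w\cdot x/\alpha(G,w)$ over all $w\neq0$ and all feasible $x$.

For $y:V(G)\to\mathbb Z_{\ge0}$, let $G^y$ be the graph in which each vertex $v$ is replaced by a clique of $y_v$ clones, and clones of adjacent vertices are adjacent. Call a class $\mathcal G$ *closed* if $G\in\mathcal G$ implies $G^y\in\mathcal G$ for all $y$. Equivalently, $\mathcal G$ is hereditary and closed under clique replacement. Chalermsook and Vaz [3] proved that the gap of such a class is the supremum of $\chi_f(G)/\omega(G)$, where $\chi_f$ is the fractional chromatic number. For a single graph, $\mathsf{gap}(G)$ is the imperfection ratio of Gerke and McDiarmid [5].

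The argument of [3] treats one denominator at a time. Let $\mathsf{gap}_q(\mathcal G)$ be the supremum of $w\cdot x/\alpha(G,w)$ over $G\in\mathcal G$, all $w\ne0$, and all feasible $x$ with $qx$ integral. For a closed class, as we recall in Section 3,

$$\mathsf{gap}_q(\mathcal G)=\frac1q\,\sup\{\chi_f(G): G\in\mathcal G,\ \omega(G)\le q\}.\tag{1}$$

To bound the gap in this way, one has to color graphs of every clique number. We ask whether this can be avoided.

*How much do the gaps at small denominators restrict the gaps at large ones?*

There is an easy restriction from below: $\mathsf{gap}_{q'}\ge\frac12\mathsf{gap}_q$ whenever $q'\ge q$. Up to a constant factor, it is the only restriction.

**Theorem 1.1** *For every non-decreasing $\rho:\{2,3,\dots\}\to[1,\infty]$ there is a closed class $\mathcal G$ such that, for all $q\ge2$:*

- *$\rho(q)\le \mathsf{gap}_q(\mathcal G)\le\rho(q)+5$.*
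- *Every $G\in\mathcal G$ with $\omega(G)\le q$ has $\chi(G)\le(\rho(q)+5)\,q$.*

This follows from our main construction.

**Theorem 1.2** *For all integers $k,N\ge2$ and every $\epsilon\in(0,1)$ there is a graph $G$ such that:*

- *$\omega(G)\le k$ and $N-\epsilon\le |V(G)|/\alpha(G)\le\chi_f(G)\le\chi(G)\le N$.*
- *$\chi(G^y)\le4\,\omega(G^y)$ for every $y$ whose support contains no clique of size $k$.*

Thus $G$ has gap at least $(N-\epsilon)/k$, already with unit weights, while all its $K_k$-free induced subgraphs have gap at most $4$.

**Corollary 1.3** *Let $f:\mathbb N\to\mathbb N\cup\{\infty\}$ satisfy $f(1)=1$ and $f(q)\ge4q$ for $q\ge2$. There is a hereditary class in which, for every $q$, the suprema of $\chi$ and of $\chi_f$ over the graphs of clique number $q$ both equal $f(q)$.*

A class is *$\chi$-bounded* if $\chi$ is bounded on it by a function of $\omega$. One might hope that on such classes the fractional coloring in [3] can be replaced by an ordinary coloring at a modest cost. A short separate argument rules out every fixed polynomial cost.

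**Theorem 1.4** *For every $\epsilon>0$ and integer $a\ge1$ there is a closed $\chi$-bounded class, all of whose members have gap at most $1+\epsilon$, that contains graphs with $\chi\ge\omega^a$ and $\omega$ arbitrarily large.*

The closest earlier work concerns the question of Esperet whether $\chi$-bounded hereditary classes are polynomially $\chi$-bounded. Carbonero, Hompe, Moore and Spirkl [2] found $K_4$-free graphs of large chromatic number whose triangle-free induced subgraphs are $4$-colorable. Briański, Davies and Walczak [1] extended this to every prime clique number $k$, with the bound $\binom{\omega+2}{3}$ for $K_k$-free induced subgraphs. They obtained the statement of Corollary 1.3 for $\chi$ under the hypothesis $f(q)\ge\binom{3q+1}3$. Girão et al. [6] treated arbitrary forbidden induced subgraphs.

The bounds in [1,2] are smaller than ours for $\omega\le3$, but we know of no earlier bound that is linear in $\omega$. Linearity is what makes the gap constant below $k$, and it is the best possible order. For $k\ge3$, the constant $4$ in Theorem 1.2 cannot be lowered below $3/2$, because graphs without odd holes are $\chi$-bounded [11].

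The constructions in [1,2,6] use lengths of directed paths modulo a prime. Ours uses no arithmetic. We place copies of one graph on the edges of a random hypergraph without short cycles, as in [10], and the main work is the choice of that graph. The use of widely separated scales, and the idea in Lemma 2.2 of selecting a scale by the size of a subgraph, follow [7,12].

## 2 The Construction

We prove Theorem 1.2. Fix $k,N,\epsilon$ and put $\zeta=\epsilon/(N^2+1)$.

**The forest:** We first build a rooted forest $T$ whose nodes have *levels* $1,\dots,N$. Each level contains exactly one root, and roots have depth $1$. For $a<b$, every node of level $a$ and depth less than $k$ has $d_{a,b}$ children of level $b$. We call these children *$(a,b)$-nodes*. Let $t_b$ be the number of nodes of level at most $b$.

The numbers $d_{a,b}$ are chosen together with some thresholds. Set $\eta_0=\zeta$, and do the following for $b=1,\dots,N$.

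(i) If $b\ge2$, set $\delta_{b-1,b}=\zeta$. Then, for $a=b-1,b-2,\dots,1$ in this order, set
$$d_{a,b}=\Big\lceil\frac4{\eta_a\delta_{a,b}}\Big\rceil,\qquad \delta_{a-1,b}=\frac{\mu_{b-1}}{N^2\,t_{b-1}\,d_{a,b}}.$$

(ii) Now $t_b$ is determined. Set
$$\beta_b=(6N+6)^{-6}(3t_b)^{-7},\qquad \mu_b=\frac{\beta_b}{30Nt_b},\qquad \eta_b=\frac{\mu_b\,\eta_{b-1}}{Nt_b}.$$

The sequences $\mu_b$ and $\eta_b$ are decreasing, and $\eta_b\le\min\{\zeta,\ \mu_b/N,\ \eta_{b-1}/(2t_b)\}$. Also $\delta_{a-1,b}\le1/d_{a,b}\le\delta_{a,b}\le\zeta$.

**The graph:** Let $m\to\infty$, with everything above fixed. Take disjoint sets $V_1,\dots,V_N$ of size $m$, and let $V$ be their union. For every node $\tau$, independently choose a uniformly random bijection $\pi_\tau:[m]\to V_b$, where $b$ is the level of $\tau$. The graph $G_0$ on $V$ has an edge $\pi_\sigma(i)\pi_\tau(i)$ whenever $i\in[m]$ and $\sigma$ is a proper ancestor of $\tau$. We say that this edge *comes from* the index $i$. Each $V_b$ is independent.

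Let $B$ be the bipartite multigraph on $[m]\cup V$ that has one edge between $i$ and $\pi_\tau(i)$ for each pair $(\tau,i)$. The level of this edge is the level of $\tau$. We claim that the following properties hold with probability tending to $1$.

- **(P1)** Let $\sigma$ have level $a$ and depth less than $k$, and let $b>a$. If $I\subseteq[m]$ and $S\subseteq V_b$ satisfy $|I|\ge\eta_am/2$ and $|S|\ge\delta_{a,b}m$, then $\pi_\tau(I)\cap S\ne\emptyset$ for some child $\tau$ of $\sigma$ of level $b$.
- **(P2)** For every $b$, each set of $u$ vertices of $B$ with $1\le u\le\beta_bm$ spans fewer than $7u/6$ edges of level at most $b$.
- **(P3)** $B$ has at most $\zeta m$ cycles of length $2$, $4$ or $6$.

For fixed $\sigma,b,I,S$, property (P1) fails with probability at most $(1-\delta_{a,b})^{d_{a,b}\eta_am/2}\le e^{-2m}$. There are only $O(4^m)$ such choices.

For (P2), fix a set of $u$ vertices and let $s=\lceil7u/6\rceil$. At most $t_bu$ pairs $(\tau,i)$ of level at most $b$ have $i$ in the set. For any $s$ given pairs, the probability that all the vertices $\pi_\tau(i)$ lie in the set is at most $(u/m)^s$. So the probability that some set of size $u$ violates (P2) is at most
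$$\binom{(N+1)m}{u}\binom{t_bu}{s}\Big(\frac um\Big)^{s}\le\Big[e(N+1)(et_b)^{7/6}\Big(\frac um\Big)^{1/6}\Big]^u.$$
The bracket is at most $1/2$ by the choice of $\beta_b$, and it tends to $0$ for each fixed $u$. Hence the sum over $u$ tends to $0$.

For (P3), there are $O(m^\ell)$ potential cycles of length $\ell\le6$, and each is present with probability $O(m^{-\ell})$. Markov's inequality completes the proof of the claim.

Fix an outcome with all three properties. Delete one vertex of $V$ from each cycle in (P3), and let $G$ be the subgraph of $G_0$ induced by the remaining vertices.

We have $\omega(G)\le k$. Indeed, no cycle of length $2$ or $4$ survives, so a vertex of $G$ occupies at most one node for each index, and two vertices of $G$ have at most one common neighbor in $B$. No cycle of length $6$ survives, so the three edges of any triangle come from the same index. Therefore all edges of a clique come from one index, and the clique corresponds to nodes on one root-to-leaf path of $T$.

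**Large Sets $\Longrightarrow$ Cliques:**

**Lemma 2.1** *Let $r\le k$, $b_1<\dots<b_r$ and $S_j\subseteq V_{b_j}\cap V(G)$. Suppose that $|S_1|\ge\eta_{b_1}m$, and that $|S_j|\ge\delta_{b_{j-1},b_j}m$ for $j\ge2$. Then $G$ has a clique with one vertex in each $S_j$.*

*Proof.* We find a path $\tau_1,\dots,\tau_r$ in $T$, starting at a root, and sets $I_1\supseteq\dots\supseteq I_r$ of indices such that $\pi_{\tau_j}(I_j)\subseteq S_j$ and $|I_j|\ge\eta_{b_j}m$. Let $\tau_1$ be the root of level $b_1$, and let $I_1=\pi_{\tau_1}^{-1}(S_1)$.

Given $\tau_j$ and $I_j$ with $j<r$, write $a=b_j$ and $b=b_{j+1}$. By (P1), all but fewer than $\eta_am/2$ indices $i\in I_j$ have $\pi_\tau(i)\in S_{j+1}$ for some child $\tau$ of $\tau_j$. So a single child serves at least
$$\frac{\eta_am}{2d_{a,b}}\ge\frac{\eta_{b-1}m}{2t_b}\ge\eta_bm$$
of these indices. This defines $\tau_{j+1}$ and $I_{j+1}$. For any $i\in I_r$, the vertices $\pi_{\tau_j}(i)$ form the required clique. ∎

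By the case $r=2$, an independent set of $G$ has $\zeta m$ or more vertices in at most one $V_b$. Hence
$$\frac{|V(G)|}{\alpha(G)}\ge\frac{N-\zeta}{1+N\zeta}\ge N-\epsilon.$$
The sets $V_b$ give an $N$-coloring, so the first part of Theorem 1.2 holds.

**Small Sets $\Longrightarrow$ Two Chordal Graphs:**

**Lemma 2.2** *Suppose $Z\subseteq V(G)$ satisfies $|Z\cap V_c|\le\mu_cm$ for all $c$. Then $Z$ can be partitioned into two sets that induce chordal graphs.*

*Proof.* Let $W\subseteq Z$ be nonempty, and let $E$ be the set of indices that have at least two neighbors in $W$. We claim that in $B[W\cup E]$ some $v\in W$ either has degree at most $1$, or has degree $2$ and a neighbor of degree $2$.

Suppose not. Then every edge $vi$ of $B[W\cup E]$ satisfies $1/\deg v+1/\deg i\le5/6$. The sum of the left side over all edges is $u=|W|+|E|$, so there are at least $6u/5$ edges. Let $b$ be the largest level with $u\le\beta_bm$, and let $b=0$ if there is none. For each $c>b$, the number of edges of level $c$ is at most
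$$t_c\,\mu_cm=\frac{\beta_cm}{30N}<\frac u{30N}.$$
So at least $6u/5-u/30=7u/6$ edges have level at most $b$. This is impossible if $b=0$, and it contradicts (P2) otherwise.

We now partition every $W\subseteq Z$, by induction on $|W|$, into two classes $C$ such that $B[C\cup[m]]$ is a forest. Take $v$ as in the claim and partition $W-v$. In the first case, add $v$ to either class. In the second case, some index has exactly two neighbors $v,v'$ in $W$, and we add $v$ to the class not containing $v'$. In both cases, at most one index adjacent to $v$ has another neighbor in the class of $v$. So no cycle is created.

Finally, consider a cycle of $G[C]$ for such a class $C$. Suppose two consecutive edges $pv$ and $vp'$ come from different indices. Then $v$ separates $p$ from $p'$ in the forest $B[C\cup[m]]$, although the rest of the cycle gives a walk between them that avoids $v$. So all edges of the cycle come from one index. Among the corresponding nodes of $T$, take one of largest depth. Its two neighbors on the cycle are its ancestors, and hence are adjacent. Thus every cycle of length at least $4$ has a chord. ∎

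**No $k$-Clique $\Longrightarrow$ Coloring:** Suppose the support $U\subseteq V(G)$ of $y$ contains no clique of size $k$. Put $q=\omega(G^y)$, so that every clique of $G$ has $y$-weight at most $q$. For $v\in U\cap V_b$, define
$$S_v=\{v'\in U\cap V_b:\ y_{v'}\ge y_v\}.$$
For any $\lambda>0$, fewer than $\lambda m$ vertices $v\in U\cap V_b$ have $|S_v|<\lambda m$. This is because they all lie in $S_{v^*}$, where $v^*$ is one of them with the smallest value of $y$.

Call a pair $(\tau,i)$ *light* if $\tau$ is an $(a,b)$-node with $a\ge2$, and $v=\pi_\tau(i)$ satisfies $v\in U$ and $|S_v|<\delta_{a-1,b}m$. Let $Z$ consist of the following vertices of $U$:

(a) the vertices $v\in V_c$ with $|S_v|<\eta_cm$, for any $c$;

(b) the vertices $\pi_\sigma(i)$, where $(\tau,i)$ is light and $\sigma$ is a proper ancestor of $\tau$.

We will use $2q$ colors on the clones of $Z$, and $2q$ other colors on the clones of $U\setminus Z$.

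The number of $(a,b)$-nodes is at most $t_{b-1}d_{a,b}$. So the number of light pairs of level $b$ is at most
$$\sum_{a=2}^{b-1}t_{b-1}\,d_{a,b}\,\delta_{a-1,b}\,m\le\frac{\mu_{b-1}m}N.$$
Each of them puts at most one vertex into $Z\cap V_c$ if $c<b$, and none otherwise. Rule (a) contributes at most $\eta_cm\le\mu_cm/N$ vertices. Hence $|Z\cap V_c|\le\mu_cm$, and Lemma 2.2 applies. Chordal graphs are perfect and remain chordal under clique replacement, so $2q$ colors suffice for the clones of $Z$.

Orient the edges of $G[U\setminus Z]$ from lower to higher levels. We claim that every directed path $v_1\dots v_r$ has $y$-weight at most $2q$. Let $v_j\in V_{b_j}$, and take $j\ge3$. We can write $v_{j-1}=\pi_\sigma(i)$ and $v_j=\pi_\tau(i)$, with $\sigma$ a proper ancestor of $\tau$. Then $\tau$ is an $(a,b_j)$-node for some $a\ge b_{j-1}>b_{j-2}$. Since $v_{j-1}\notin Z$, the pair $(\tau,i)$ is not light. Therefore
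$$|S_{v_j}|\ge\delta_{a-1,b_j}m\ge\delta_{b_{j-2},b_j}m.$$
For $j\le2$, rule (a) gives $|S_{v_j}|\ge\eta_{b_j}m$.

So each of the sequences $S_{v_1},S_{v_3},\dots$ and $S_{v_2},S_{v_4},\dots$ meets the size conditions of Lemma 2.1. Each has fewer than $k$ terms, since otherwise its first $k$ terms would give a clique of size $k$ in $U$. The lemma now gives a clique meeting all terms of the sequence. By the definition of $S_v$, these two cliques have weights at least $y_{v_1}+y_{v_3}+\cdots$ and $y_{v_2}+y_{v_4}+\cdots$. Both sums are therefore at most $q$, which proves the claim.

Let $h(v)\le2q$ be the largest weight of a directed path ending at $v$. Give the clones of $v$ the colors $h(v)-y_v+1,\dots,h(v)$. An arc from $v'$ to $v$ has $h(v')\le h(v)-y_v$, so this coloring is proper. Altogether $\chi(G^y)\le4q$, and Theorem 1.2 is proved. ∎

## 3 Prescribing the Gap

We first verify (1), following [3]. If $x$ is feasible and $qx$ is integral, then $\omega(G^{qx})\le q$. Giving each clone the weight of its original shows that $q\,(w\cdot x)\le\chi_f(G^{qx})\,\alpha(G,w)$. Conversely, if $\omega(G)\le q$, then $x\equiv1/q$ is feasible, and LP duality provides $w$ with $w(V(G))=\chi_f(G)\,\alpha(G,w)$.

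Replacing every vertex by a clique of size $\lfloor q'/q\rfloor$ multiplies both $\omega$ and $\chi_f$ by this number. Together with (1), this gives $\mathsf{gap}_{q'}\ge\frac12\mathsf{gap}_q$ for $q'\ge q$. So $\mathsf{gap}_q$ is always within a factor $2$ of a non-decreasing function.

Write $G(k,N,\epsilon)$ for the graph of Theorem 1.2.

**Proof of Theorem 1.1:** For each $k\ge2$ with $\rho(k)<\infty$, select $G(k,N,\epsilon)$ with $N=\lfloor k\rho(k)\rfloor+1$ and $N-\epsilon\ge k\rho(k)$. If $\rho(k)=\infty$, select $G(k,N,1/2)$ for all $N$. Let $\mathcal G$ consist of all graphs $G^y$ with $G$ selected. This class is closed, and $\mathsf{gap}_q(\mathcal G)\ge\rho(q)$ by (1).

Now let $G=G(k,N,\epsilon)$ be selected, and suppose that $\omega(G^y)\le q$ and $\rho(q)<\infty$. The vertices with $y_v>q/k$ contain no clique of size $k$, so their clones need at most $4q$ colors. If $k>q$, there are no other clones. If $k\le q$, an $N$-coloring of $G$ shows that the other clones need at most $Nq/k\le(\rho(q)+1)q$ colors. This proves the second statement, and the upper bound on $\mathsf{gap}_q$ follows from (1). ∎

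**Proof of Corollary 1.3:** Take all induced subgraphs of the graphs $G(k,N,\epsilon)$ with $k\ge2$, $4k\le N\le f(k)$ and $\epsilon\in(0,1)$. Consider such a subgraph, with clique number $q\ge2$. If $q<k$, it has $\chi\le4q\le f(q)$. If $q=k$, it has $\chi\le N\le f(q)$. The graph $G(k,N,\epsilon)$ itself has $\chi_f\ge N-\epsilon>4(k-1)$, so its clique number is exactly $k$. Both suprema therefore equal $f(k)$. The case $q=1$ is trivial. ∎

## 4 Small Gap and Many Colors

We prove Theorem 1.4. Let $F[H]$ be the lexicographic product, in which each vertex of $F$ is replaced by a copy of $H$. We use the identity $\mathsf{gap}(F[H])=\mathsf{gap}(F)\,\mathsf{gap}(H)$ from [5].

**Lemma 4.1** *For all integers $r\ge2$, $c\ge1$ and every $\theta>0$ there is an $r$-colorable graph $F$ with $\omega(F)=2$, $\mathsf{gap}(F)\le1+\theta$ and $\chi(F[K_c])\ge rc$.*

*Proof.* Let $M=2^{r^2c}$, take an integer $s>\max\{M,M/\theta\}$, and let $K$ be the Kneser graph on the $s$-subsets of $[2s+M]$. It is triangle-free, with $\chi_f(K)\le2+M/s$ and $\chi(K)=M+2$ [8]. Let $F$ have vertex set $V(K)\times[r]$, with $(v,i)$ adjacent to $(v',i')$ when $vv'\in E(K)$ and $i\ne i'$. Then $F$ is $r$-colorable, $\omega(F)=2$, and $\chi_f(F)\le2+\theta$.

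As $F$ is triangle-free, (LP) has a half-integral optimum [9]. Keep the vertices of value $1$, together with a heaviest independent set among the vertices of value $1/2$. This shows that $\mathsf{gap}(F)\le\chi_f(F)/2\le1+\theta$.

The last assertion follows from the usual pigeonhole argument for products. A coloring of $F[K_c]$ with fewer than $rc$ colors assigns to each vertex of $K$ an $r$-tuple of $c$-sets of colors. There are at most $M$ such tuples, so two adjacent vertices receive the same one. Its $r$ sets are then pairwise disjoint, a contradiction. ∎

Set $r=2^a$ and choose $\theta_j>0$ with $\prod_j(1+\theta_j)\le1+\epsilon$. Let $H_0=K_1$ and $H_j=F_j[H_{j-1}]$, where $F_j$ is given by Lemma 4.1 with $c=r^{j-1}$ and $\theta=\theta_j$. Then $\omega(H_j)=2^j$. By induction, every coloring of $H_j$ uses at least $r^{j-1}$ colors on each copy of $H_{j-1}$, and adjacent copies use disjoint sets of colors. Hence $\chi(H_j)\ge r^j=\omega(H_j)^a$.

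Take the closed class of all graphs $H_j^y$. Each member is an induced subgraph of some $H_j[K_c]$, so its gap is at most $1+\epsilon$.

We show that every nonempty member satisfies $\chi\le r^{\omega-1}$, by induction on $j$. For $j=0$ the graph is complete. For $j\ge1$, consider a connected component of $H_j^y$ with clique number $\omega$, and split it into parts according to the vertices of $F_j$. If there is only one part, induction applies directly. Otherwise every part is complete to some vertex outside it, so it has clique number at most $\omega-1$ and needs at most $r^{\omega-2}$ colors. Combining these colorings with an $r$-coloring of $F_j$ gives the bound. ∎

Each of these classes is polynomially $\chi$-bounded, by the theorem of [4] on substitution. We do not know whether a closed $\chi$-bounded class of bounded gap can fail to be polynomially $\chi$-bounded.
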